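\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\title{Sharp dependence of the denoising diffusion probabilistic model on its variance schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sampler of the denoising diffusion probabilistic model (DDPM) discretizes the F\"ollmer process, and its variance schedule is the time grid $0<t_0<\dots<t_N=1$. We determine how the sampler depends on this grid when the scores are exact, the target has no regularity and early stopping is not used. First, for \emph{every} grid, the worst-case 1-Wasserstein error over distributions on the unit ball and their Gaussian smoothings is $t_0+\sum_i(t_{i+1}-t_i)^2(1-t_i)^{-3/2}$, up to a factor polynomial in the dimension. Hence the optimal rate is $1/N$, and the cosine schedule misses it by exactly a logarithm. Second, the sampler converges for \emph{every} probability distribution if and only if the mesh vanishes and the variances $\beta_i$ stay away from 1. Both results rest on a stability estimate that holds uniformly over all targets and all grids.
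\end{abstract}

\section{Introduction}

Fix a probability distribution $\mu$ on $\R^d$, and take $\xi\sim\mu$ and an independent standard Brownian bridge $B^\circ$ on $[0,1]$. The process $X_t=t\xi+B^\circ_t$ is the \emph{F\"ollmer process} of $\mu$. Removing the finite entropy assumption of \cite{Fo86}, Koike \cite[Theorem 2.1]{Ko26} proved that it always satisfies
\begin{equation}\label{sde}
dX_t=b(t,X_t)dt+dW_t,\qquad b(t,x):=x/t+\nabla\log p_t(x),
\end{equation}
where $p_t$ is the density of $X_t$ and $W$ is a Wiener process. He also identified two discretizations of \eqref{sde} with the DDPM sampler of \cite{HJA20}. To describe them, call a grid $0=t_{-1}<t_0<\dots<t_N=1$ a \emph{schedule}, put $h_i=t_{i+1}-t_i$, and let
\begin{equation}\label{ddpm}
\hX_0=\sqrt{t_0\chi_{-1}}\,G_{-1},\qquad
\hX_{i+1}=\hX_i+h_ib(t_i,\hX_i)+\sqrt{h_i\chi_i}\,G_i\quad(0\le i<N)
\end{equation}
with independent $G_i\sim N(0,I_d)$. We take either $\chi_i=1$ for all $i$ (the \emph{Euler--Maruyama scheme}) or $\chi_i=(1-t_{i+1})/(1-t_i)$ for all $i$ (the \emph{bridge scheme}). Then $\hX_i/\sqrt{t_i}$ is the DDPM sampler with variance schedule $\beta_i=1-t_i/t_{i+1}$. The two schemes correspond to the two reverse variances proposed in \cite{HJA20}.

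Equation \eqref{sde} needs no assumption on $\mu$, and, as stressed in \cite{Ko26}, the recursion \eqref{ddpm} does not need the $\beta_i$ to be small. This raises two questions. How large is the error of a given schedule? Which schedules work for every target?

Existing theory gives sufficient conditions. The bounds for general targets in \cite{BDDD24,LiYa25,JZL25,Ko26} require a finite first or second moment, early stopping and restrictions on the step sizes. Early stopping can be avoided under regularity such as finite Fisher information \cite{CDGS25,Ko26}, Lipschitz scores or log-concavity \cite{Ko26b}. Schedules have mostly been compared through upper bounds \cite{KWS26} or on Gaussian targets \cite{HMP26}. The lower bound of \cite{JZL25} concerns one Gaussian family and one class of schedules, and arbitrary schedules are left open there.

We answer both questions. Theorem \ref{thm:rate} shows that the worst-case Wasserstein error of any schedule is of the exact order
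\begin{equation}\label{E}
\cE:=t_0+\sum_{i=0}^{N-1}\frac{h_i^2}{(1-t_i)^{3/2}}.
\end{equation}
For the linear schedule \cite{HJA20}, the cosine schedule \cite{NiDh21} and power schedules of the type used in \cite{KAAL22}, this gives $(\log N)^{3/2}/N$, $(\log N)/N$ and $1/N$, respectively (Examples \ref{ex:power} and \ref{ex:other}). Theorem \ref{thm:univ} shows that the sampler converges for all $\mu$ precisely when the mesh vanishes and $\limsup\max_i\beta_i<1$. If the second condition fails, the output for a generic density escapes to infinity along a subsequence.

The main obstacle is that a coarse step can put the sampler where the F\"ollmer process essentially never goes, for example halfway between two modes. From there, a comparison with the true process gives no information. Our key result, Proposition \ref{prop:stab}, controls the sampler from an arbitrary starting point. Its proof views the update as a noisy mean shift step \cite{CoMe02}. Such a step decreases a free energy except on the ridges between modes, and we show that the noise prevents the sampler from remaining on these ridges, however irregular the grid is. We combine this with the classical telescoping and integration by parts approach to weak errors \cite{TaTu90,BaTa96}; a one-step bound of the same type for DDPM underlies \cite{LiYa25}. We do not treat score estimation, and we do not optimize the dependence on $d$.

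Section \ref{sec:prop} collects properties of \eqref{ddpm} that hold for all targets. Section \ref{sec:main} states the two theorems. The longer proofs are in the appendix.

\paragraph{Notation}
The letters $c,C$ denote positive universal constants unless stated otherwise, and $a\lesssim b$ means $a\le Cd^Cb$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random vector and $\|\cdot\|$ for the operator norm. $H(\cdot\mid\cdot)$ is relative entropy, $\mathcal W_1$ is the 1-Wasserstein distance, and $P^Y$ is the law of $Y$. The letters $Z,G,G'$ denote standard normal vectors.

\section{Properties of the discretized F\"ollmer process}\label{sec:prop}

In this section $\mu$ is arbitrary. For $u>0$ and $z\in\R^d$, define
\[
\Phi_u(z)=-u\log\int e^{-|x-z|^2/2u}\mu(dx),\qquad
\mu_{u,z}(dx)=e^{\Phi_u(z)/u-|x-z|^2/2u}\mu(dx).
\]
Thus $\mu_{u,z}$ is the law of $\xi$ given $\xi+\sqrt uZ=z$. Let $m_u(z)$ and $\Sigma_u(z)$ be its mean and covariance matrix. Differentiation and the Gibbs variational principle give
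\begin{gather}
\nabla\Phi_u=z-m_u,\qquad \nabla^2\Phi_u=I_d-\Sigma_u/u,\label{deriv}\\
\Phi_u(z)=\min_\pi\Big\{uH(\pi\mid\mu)+\frac12\int|x-z|^2\pi(dx)\Big\}
=uH(\mu_{u,z}\mid\mu)+\frac12|\nabla\Phi_u|^2+\frac12\tr\Sigma_u.\label{gibbs}
\end{gather}
In particular, $\sqrt{2\Phi_u}$ is 1-Lipschitz, $\tr\Sigma_u\le2\Phi_u$, and $\Phi_{u'}\le(u'/u)\Phi_u$ for $u'\ge u$. Since $\int e^{|x-z|^2/2u}d\mu_{u,z}=e^{\Phi_u(z)/u}$, the moments of $\mu_{u,z}$ grow at most polynomially in $z$, and so do all derivatives of $m_u$. This justifies the integrations by parts below.

Set $u_i=(1-t_i)/t_i$, $z_i=\hX_i/t_i$ and
\[
\theta_i=1-\frac{u_{i+1}}{u_i}=\frac{h_i}{t_{i+1}(1-t_i)}\in(0,1].
\]
Because $b(t_i,x)=(m_{u_i}(x/t_i)-x)/(1-t_i)$, the recursion \eqref{ddpm} becomes
\begin{equation}\label{z}
z_{i+1}=z_i-\theta_i\nabla\Phi_{u_i}(z_i)+\sqrt{w_i}\,G_i,\qquad
w_i=\theta_iu_{i+1}+\gamma_i\theta_i^2u_i,
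\end{equation}
with $\gamma_i=t_i$ for the Euler--Maruyama scheme and $\gamma_i=0$ for the bridge scheme. The results of this section hold for any $u_0>\dots>u_N=0$ and any $\gamma_i\in[0,1]$, that is, whenever
\begin{equation}\label{w}
\theta_iu_{i+1}\le w_i\le\theta_iu_i.
\end{equation}
This setting is invariant under multiplying $\xi,z_i$ by $r>0$ and $u_i,w_i$ by $r^2$. The exact counterpart of $z_i$ is $\zeta_i=X_{t_i}/t_i$. Here $\zeta_i-\xi\sim N(0,u_iI_d)$ is independent of $\xi$, and
\begin{equation}\label{zeta}
\zeta_{i+1}=(1-\theta_i)\zeta_i+\theta_i\xi+\sqrt{\theta_iu_{i+1}}\,G
\end{equation}
with $G$ independent of $(\xi,\zeta_i)$.

In the next two lemmas, \eqref{z} starts from a deterministic point $z_0$. For $i<N$, define an energy and a dissipation by
\[
V_i=\Phi_{u_i}(z_i)+du_i,\qquad
D_i=u_iH(\mu_{u_i,z_i}\mid\mu)+\frac12|\nabla\Phi_{u_i}(z_i)|^2+\frac d2u_i.
\]

\begin{lemma}\label{lem:descent}
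$\E[V_{i+1}]\le\E[V_i]-\theta_i\E[D_i]$ for $i<N-1$.
\end{lemma}

\begin{proof}
Use $\pi=\mu_{u_i,z_i}$ as a competitor in \eqref{gibbs} for $\Phi_{u_{i+1}}(z_{i+1})$. This gives
\[
\E[\Phi_{u_{i+1}}(z_{i+1})\mid z_i]\le u_{i+1}H(\pi\mid\mu)+\frac12\tr\Sigma_{u_i}(z_i)+\frac{(1-\theta_i)^2}2|\nabla\Phi_{u_i}(z_i)|^2+\frac d2w_i.
\]
The claim follows from \eqref{gibbs} and \eqref{w}.
\end{proof}

The only part of $V_i$ that $D_i$ does not control is $\tr\Sigma_{u_i}(z_i)$, which is large on the ridges between modes. On average it is controlled as well.

\begin{lemma}\label{lem:ridge}
If $0<u_i\le u_0/2$, then $\E[V_i]\le Cd\E[D_i]$.
\end{lemma}

\begin{proof}
See Appendix \ref{pf:ridge}.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Start \eqref{z} at an index $i<N$ from $z_i=z$.

(a) If $z$ is deterministic, then $\|z_N-z\|_2\lesssim\sqrt{\Phi_{u_i}(z)+u_i}$.

(b) Let $(z,\xi)$ be any random pair with $\xi\sim\mu$, independent of $G_i,\dots,G_{N-1}$. Then
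\[
\|z_N-\xi\|_2\lesssim\|z-\xi\|_2+\sqrt{u_i}.
\]
\end{proposition}

\begin{proof}
(a) We may take $i=0$. The $\theta_l$ with $u_l>u_0/2$ sum to at most 2. So the two lemmas give $\E[V_l]\le CV_0\exp(-cd^{-1}\sum_{k<l}\theta_k)$. As $\sum_lw_l\le u_0$ and $\theta_l\le1$,
\[
\|z_N-z_0\|_2\le\sum_l\theta_l\sqrt{2\E[V_l]}+\sqrt{du_0}\le Cd\sqrt{V_0}.
\]

(b) We replace $\mu$ by one of its posteriors. Let $\zeta=\xi+\sqrt{2u_i}Z$ with an independent $Z$, condition on $(z,\zeta)$, and put $\mu'=\mu_{2u_i,\zeta}$. For $l\ge i$ define
\[
r_l=\Big(1-\frac{u_l}{2u_i}\Big)^{-1},\qquad u_l'=r_lu_l,\qquad z_l'=\zeta+r_l(z_l-\zeta).
\]
Completing the square shows $\mu'_{u'_l,z'_l}=\mu_{u_l,z_l}$ for $l<N$. Hence $(z_l')$ satisfies \eqref{z} for $\mu'$ and $(u_l')$, with $\theta_l'=r_{l+1}\theta_l$ and $w_l'=r_{l+1}^2w_l$. Condition \eqref{w} is preserved because $r_{l+1}\le r_l$. Moreover, $z_N'=z_N$, $z_i'=2z-\zeta$ and $u_i'=2u_i$. Taking $\pi=\mu'$ in \eqref{gibbs}, the potential of $\mu'$ at the starting point is at most
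\[
\int|x-\zeta|^2\mu'(dx)+4|z-\zeta|^2.
\]
The integral has expectation $2du_i$. So the claim follows from (a).
\end{proof}

Now let $f$ be 1-Lipschitz, and assume that $f$ is bounded or $\E|\xi|^2<\infty$. Let $g_i(z)$ be the expectation of $f(z_N)$ when \eqref{z} starts from $z_i=z$. For the sampler \eqref{ddpm},
\begin{equation}\label{tele}
\E[f(\hX_N)]-\E[f(\xi)]=\sum_{i=-1}^{N-1}e_i,
\end{equation}
where $e_{-1}=\E[g_0(z_0)]-\E[g_0(\zeta_0)]$ and $e_i=\E[g_i(\zeta_i)]-\E[g_{i+1}(\zeta_{i+1})]$ for $i\ge0$.

\begin{proposition}\label{prop:step}
For $0\le i<N$ we have $|e_i|\lesssim\theta_i^2\min\{\sqrt{u_i},\sup|f|\}$.
\end{proposition}

\begin{proof}
See Appendix \ref{pf:step}.
\end{proof}

\section{Dependence on the variance schedule}\label{sec:main}

From now on we fix one of the two schemes in \eqref{ddpm}.

\subsection{The worst-case error of a schedule}

Let $\cP_d$ be the set of laws $\mu_0*N(0,\lambda I_d)$, where $\mu_0$ is any distribution on the closed unit ball and $0\le\lambda\le1$. Since $\lambda=0$ is allowed, $\cP_d$ contains discrete, fractal and manifold-supported targets. Put
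\[
\cM=\sup_{\mu\in\cP_d}\mathcal W_1(P^{\hX_N},\mu).
\]

\begin{theorem}\label{thm:rate}
There are universal constants $c,C>0$ such that, for every $d$ and every schedule,
\[
c\,\cE\le\cM\le Cd^C\cE,
\]
where $\cE$ is defined in \eqref{E}.
\end{theorem}

The proof is in Appendices \ref{pf:upper} and \ref{pf:lower}. Gaussian targets give the lower bound for one dyadic range of $1-t_i$ at a time. To obtain the whole sum we use a skewed Cantor measure, on which the errors made at all noise levels add up.

Since $h_i(1-t_i)^{-3/4}\ge(1-t_i)^{1/4}-(1-t_{i+1})^{1/4}$, the Schwarz inequality gives $\cE\ge t_0+\sqrt{1-t_0}/N\ge1/N$. The first example shows that this order is attained. In the examples $d$ is fixed.

\begin{example}[Power schedules]\label{ex:power}
Let $1-t_i=\{(N-i)/(N+1)\}^\rho$ with $\rho>0$. The term with $N-i=j$ in \eqref{E} is of order $j^{\rho/2-2}N^{-\rho/2}$. Therefore
\[
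\cM\asymp N^{-\rho/2}\quad(\rho<2),\qquad
\cM\asymp\frac{\log N}N\quad(\rho=2),\qquad
\cM\asymp\frac1N\quad(\rho>2).
\]
So the uniform grid has rate $N^{-1/2}$. The schedule of \cite{KAAL22}, with its minimal noise level set to zero, behaves near $t=1$ like $\rho=14$.
\end{example}

\begin{example}[Cosine, geometric and linear schedules]\label{ex:other}
The cosine schedule without offset, $t_i=\sin^2\frac{\pi(i+1)}{2(N+1)}$, behaves near $t=1$ like $\rho=2$, and $\cM\asymp(\log N)/N$. For the geometric schedule $1-t_i=(1+\kappa)^{-i-1}$ $(i<N)$ with $\kappa\le1$, we get $\cM\asymp\kappa+(1+\kappa)^{-N/2}$, which is at best of order $(\log N)/N$. For the linear schedule $\beta_{N-j}=2jN^{-2}\log N$, scaled so that $t_0\asymp1/N$, we get $\cM\asymp(\log N)^{3/2}/N$.
\end{example}

\begin{rmk}[Comparison to \cite{LiYa25,JZL25,Ko26}]
For schedules of geometric type, \cite{LiYa25,JZL25} bound the total variation distance to a smoothed target by $d/N$ times a power of $\log N$. For general targets, the relative entropy bounds of \cite{Ko26} give at best the order $N^{-1/2}$ through Pinsker's inequality. These results have better dependence on $d$ than ours and allow estimated scores. Theorem \ref{thm:rate} differs in that it concerns $\mu$ itself, applies to every schedule and is two-sided, with no logarithmic gap.
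\end{rmk}

\subsection{Convergence for every target}

Proposition \ref{prop:step} already gives a bound without moment assumptions.

\begin{corollary}
Let $t_0\le1/2$. For every $\mu$ and every 1-Lipschitz $f$ with $|f|\le1$,
\[
|\E[f(\hX_N)]-\E[f(\xi)]|\lesssim t_0+\E[1\wedge\sqrt{t_0}|\xi|]+\sum_{i=0}^{N-1}\theta_i^2(1\wedge\sqrt{u_i}).
\]
\end{corollary}

\begin{proof}
Use \eqref{tele}. To bound $e_{-1}$, note that the total variation distance between $N(t_0x,t_0(1-t_0)I_d)$ and $N(0,t_0\chi_{-1}I_d)$ is $\lesssim t_0+1\wedge\sqrt{t_0}|x|$.
\end{proof}

Since $\theta_i\ge\beta_i$, this bound tends to zero only if all $\beta_i$ do. That excludes the power and cosine schedules. The exact condition is much weaker. Consider a sequence of schedules, and write $\bar h=\max_{i\ge-1}h_i$ and $\bar\beta=\max_{i\ge0}\beta_i$. All limits are taken along the sequence, with $d$ fixed.

\begin{theorem}\label{thm:univ}
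(a) $P^{\hX_N}\to\mu$ weakly for every probability distribution $\mu$ on $\R^d$ if and only if
\[
\bar h\to0\qquad\text{and}\qquad\limsup\bar\beta<1.
\]

(b) $P^{\hX_N}\to\mu$ weakly for every $\mu$ with finite mean if and only if $\bar h\to0$.

(c) Suppose $\limsup\bar\beta=1$. Then the probability densities for which $|\hX_N|\to\infty$ in probability along some subsequence form a residual subset of the space of all probability densities with the $L^1$ metric.
\end{theorem}

We prove this in Appendix \ref{pf:univ}.

\begin{rmk}[Clipping]
Nichol and Dhariwal \cite{NiDh21} cap the $\beta_i$ at $0.999$. By Theorem \ref{thm:univ}, a cap of this kind is the only requirement besides a vanishing mesh, and it is needed only for targets without a mean. The power schedules have $\bar\beta$ bounded away from 1, and the cosine schedule above has $\bar\beta\le3/4$. So they converge for every target, however heavy its tails and however singular it is.
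\end{rmk}

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:ridge}}\label{pf:ridge}

Rescale so that $u_i=1$, and write $\psi=\sqrt{2\Phi_1}$. Let $R_0$ be the least power of 2 exceeding $C_0d$, where $C_0$ is a large universal constant. Fix a power of two $R\ge R_0$. We show that $D_i$ is large on average when $\psi(z_i)$ is of order $R$.

\emph{Step 1: the last portion of the noise.}
By \eqref{w}, $w_l\ge\theta_l$ for $l<i$. Hence $\sum_{l<i}w_l\ge1-1/u_0\ge1/2$. Let $j$ be the largest index with $\sum_{j\le l<i}w_l\ge R^{-2}$, and put $w^*=R^{-2}-\sum_{j<l<i}w_l\in(0,w_j]$. Splitting the noise of step $j$ into two independent parts, write $z_{j+1}=z^*+\sqrt{w^*}G^*$.

The noise terms $\sqrt{w^*}G^*,\sqrt{w_{j+1}}G_{j+1},\dots,\sqrt{w_{i-1}}G_{i-1}$ are independent of $z^*$ and have total variance $R^{-2}$ per coordinate. Let $Q$ be the largest norm of their partial sums. Doob's inequality gives
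\begin{equation}\label{Q}
\|Q\|_4\le C\sqrt d/R,\qquad P(Q>R/10)\le100d/R^4\le1/2.
\end{equation}
We have $\sum_{j<l<i}\theta_l\le R^{-2}$. So for $j<l\le i$ we have $u_l\le2$ and $|\nabla\Phi_{u_l}|\le\sqrt2\psi$. Thus $\Delta=\max_{j<l\le i}|z_l-z^*|$ satisfies $\Delta\le\sqrt2R^{-2}(\psi(z^*)+\Delta)+Q$, whence
\begin{equation}\label{Delta}
\Delta\le\psi(z^*)/10+2Q.
\end{equation}
Let $A=\{R/2\le\psi(z^*)\le3R\}$. On $\{Q\le R/10\}$, \eqref{Delta} yields
\begin{equation}\label{impl}
R\le\psi(z_i)<2R\quad\Longrightarrow\quad A\quad\Longrightarrow\quad R/4\le\psi(z_i)\le4R.
\end{equation}

\emph{Step 2: integration by parts.}
Write $\E^*$ for expectation given $z^*$. We use a discrete form of the shift coupling formula of \cite{Wa14}. Put $\lambda_l=R^2(w^*+\sum_{j<k<l}w_k)$ for $j<l\le i$, so that $\lambda_i=1$. The conditional density of $(z_{j+1},\dots,z_i)$ is a product of Gaussian transition densities. Integrating it by parts with the operator $\sum_l\lambda_l\nabla_{z_l}$ gives
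\[
\E^*[\tr\nabla^2\Phi_1(z_i)]=\E^*[\nabla\Phi_1(z_i)\cdot S],
\]
where
\[
S=R^2\sqrt{w^*}G^*+\sum_{j<l<i}\big(R^2w_lI_d+\lambda_l\theta_l\nabla^2\Phi_{u_l}(z_l)\big)\frac{G_l}{\sqrt{w_l}}.
\]
The summands are martingale differences. Also $\|\nabla^2\Phi_{u_l}\|\le1+2\Phi_{u_l}/u_l\le1+\psi^2$ and $\theta_l^2/w_l\le\theta_l$. By \eqref{Q} and \eqref{Delta}, on $A$ we obtain
\[
\E^*|S|^2\le2dR^2+2d\sum_{j<l<i}\theta_l\E^*[(1+\psi(z_l)^2)^2]\le CdR^2.
\]
By \eqref{deriv} and \eqref{gibbs}, $\Phi_1(z_i)=D_i-\frac12\tr\nabla^2\Phi_1(z_i)$. Hence \eqref{Q}, \eqref{impl} and the Schwarz inequality give, on $A$,
\[
R^2/64\le\E^*[\Phi_1(z_i)]\le\E^*[D_i]+C\sqrt d\,R\sqrt{\E^*[D_i]}.
\]
Therefore $\E^*[D_i]\ge cR^2/d$ on $A$.

\emph{Step 3: summation over $R$.}
Since $D_i\le\Phi_1(z_i)+d$, \eqref{Q} and \eqref{Delta} give $\E^*[D_i;Q>R/10]\le C\sqrt d$ on $A$. For large $C_0$, this is at most half of the lower bound just obtained. Using both implications in \eqref{impl}, we conclude that
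\[
R^2P(R\le\psi(z_i)<2R)\le R^2P(A)+\frac{100d}{R^2}\le Cd\E[D_i;R/4\le\psi(z_i)\le4R]+\frac{100d}{R^2}.
\]
Summing over $R$ gives $\E[\psi(z_i)^2]\le Cd^2+Cd\E[D_i]$. As $D_i\ge d/2$, the lemma follows. \qed

\subsection{Proof of Proposition \ref{prop:step}}\label{pf:step}

If $\theta_i>1/2$, the claim follows from Proposition \ref{prop:stab}(b). So let $\theta=\theta_i\le1/2$. Rescale so that $u_i=1$, and write $\zeta=\zeta_i=\xi+Z$, $m=m_1$ and $g=g_{i+1}$. With independent $G,G'$, consider
\[
U_r=(1-\theta)\zeta+\theta m(\zeta)+\sqrt{\theta(1-\theta)}\,G+r\theta Y\qquad(0\le r\le1)
\]
for the two choices $Y=\sqrt{\gamma_i}G'$ and $Y=\xi-m(\zeta)=\E[Z\mid\zeta]-Z$. By \eqref{z} and \eqref{zeta}, $e_i$ is the value of $\E[g(U_1)-g(U_0)]$ for the first choice minus its value for the second. In both cases $\E[Y\mid\zeta,G]=0$. Hence, for smooth compactly supported $\varphi$,
\[
\E[\varphi(U_1)-\varphi(U_0)]=\theta^2\int_0^1(1-r)\E[Y^\top\nabla^2\varphi(U_r)Y]dr.
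\]

Given $(\xi,G,G')$, the vector $U_r$ is a smooth function of $Z$. Its Jacobian is $J=(1-\theta)I_d+\theta r'\Sigma_1(\zeta)$, with $r'=1$ or $r'=1-r$, so $\|J^{-1}\|\le2$. Let $\delta(F)=F\cdot Z-\operatorname{div}_ZF$, and let $J^{-1}_k$ be the $k$-th column of $J^{-1}$. Two Gaussian integrations by parts in $Z$ give
\begin{equation}\label{H}
\E[Y^\top\nabla^2\varphi(U_r)Y]=\E[\varphi(U_r)K_r],\qquad
K_r=\sum_{k,l}\delta\big(J^{-1}_l\,\delta(Y_kY_lJ^{-1}_k)\big),
\end{equation}
and $\E[K_r\mid\xi]=0$. The weight $K_r$ is a sum of at most $Cd^C$ products of boundedly many entries of $Z$, $Y$, $J^{-1}$ and of derivatives of $m$ at $\zeta$ of order one to three. These derivatives are conditional cumulants of $-Z$ given $\zeta$. By Jensen's inequality, their $L^q$ norms are bounded in terms of $q$ alone. Thus $\|K_r\|_4\lesssim1$.

The resulting identity between signed measures can be applied to $g$, which is bounded or, by Proposition \ref{prop:stab}(a), of linear growth. This gives
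\begin{equation}\label{rep}
\E[g(U_1)-g(U_0)]=\theta^2\int_0^1(1-r)\E[(g(U_r)-f(\xi))K_r]dr.
\end{equation}
Finally, $|g(U_r)-f(\xi)|\le2\sup|f|$, and Proposition \ref{prop:stab}(b) gives $\|g(U_r)-f(\xi)\|_2\lesssim\|U_r-\xi\|_2+1\lesssim1$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:rate}}\label{pf:upper}

Let $\mu=\mu_0*N(0,\lambda I_d)$ with $0\le\lambda\le1$ and $\mu_0$ supported in $\{|x|\le R\}$. Put $a(t)=1-(1-\lambda)t$ and $a_i=a(t_i)$. A direct computation gives
\[
b(t,x)=\frac{(\lambda-1)x+m^0(t,x)}{a(t)},
\]
where $m^0(t,x)$ is the mean of the probability measure proportional to $e^{(x\cdot y-t|y|^2/2)/a(t)}\mu_0(dy)$. Thus
\begin{equation}\label{lin}
\hX_{i+1}=\frac{a_{i+1}}{a_i}\hX_i+\frac{h_i}{a_i}m^0(t_i,\hX_i)+\sqrt{h_i\chi_i}\,G_i.
\end{equation}
Since $a_{i+1}t_i+h_i=a_it_{i+1}$, induction shows that
\begin{equation}\label{crude}
|\hX_l|\le t_lR+\sqrt{t_l}\,|G|
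\end{equation}
for some standard normal $G$. If the recursion starts from $\hX_i=x$, the same bound holds with $|x|$ added.

Now take $R=1$. If $\bar h>1/8$, then $\cE\ge1/64$, and \eqref{crude} proves the claim. So assume $\bar h\le1/8$. By \eqref{tele}, it suffices to prove, for 1-Lipschitz $f$ with $f(0)=0$,
\begin{equation}\label{ei}
|e_{-1}|\lesssim t_0,\qquad |e_i|\lesssim h_i^2(1-t_i)^{-3/2}\quad(i\ge0).
\end{equation}
When $t_i\ge1/4$, this follows from Proposition \ref{prop:step} and the identity
\begin{equation}\label{conv}
\theta_i^2\sqrt{u_i}=t_{i+1}^{-2}\,t_i^{-1/2}\,h_i^2(1-t_i)^{-3/2}.
\end{equation}

For the other indices, put $F_i(x)=g_i(x/t_i)$. We claim that
\begin{equation}\label{smooth}
|\nabla F_i(x)|+\|\nabla^2F_i(x)\|\lesssim1+|x|\qquad\text{if }t_i\le3/8.
\end{equation}
Choose $k$ with $5/8\le t_k\le3/4$, start the recursion from $\hX_i=x$, and let $\lambda_l=(t_k-t_l)/(t_k-t_i)$. For $y\in\R^d$, the sequence $\hX_l+\lambda_ly$ $(i\le l\le k)$ satisfies the recursion with $G_l$ replaced by $G_l+q_l(y)$, where
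\[
q_l(y)=\frac{(\lambda_{l+1}-\lambda_l)y-h_l\{b(t_l,\hX_l+\lambda_ly)-b(t_l,\hX_l)\}}{\sqrt{h_l\chi_l}}.
\]
A change of measure gives
\[
F_i(x+y)=\E\Big[F_k(\hX_k)\exp\Big(-\sum_{i\le l<k}\big\{q_l(y)\cdot G_l+|q_l(y)|^2/2\big\}\Big)\Big].
\]
For $t\le3/4$, the first two spatial derivatives of $b$ are bounded by $C$. Also $\chi_l\ge1/2$. So $q_l(0)=0$, and the first two derivatives of $q_l$ are bounded by $C\sqrt{h_l}$. Hence the first two derivatives of the exponential at $y=0$ are $\lesssim1$ in $L^2$. Together with \eqref{crude}, this proves \eqref{smooth}.

Let $t_i<1/4$. Starting from $X_{t_i}$, the exact step and the sampler's step both take the form
\[
X_{t_i}+h_ib(t_i,X_{t_i})+\sqrt{h_i(1-t_{i+1})/(1-t_i)}\,G+h_iY,
\]
with $Y=(\xi-\E[\xi\mid X_{t_i}])/(1-t_i)$ for the former, and $Y=G'/\sqrt{1-t_i}$ or $Y=0$ for the latter. In each case $\E[Y\mid X_{t_i},G]=0$. Taylor's formula and \eqref{smooth} then give $|e_i|\lesssim h_i^2$. Finally, $X_{t_0}$ and $\hX_0$ can be coupled at $L^2$ distance $\lesssim t_0$, so $|e_{-1}|\lesssim t_0$. \qed

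\subsection{Proof of the lower bound in Theorem \ref{thm:rate}}\label{pf:lower}

For a product target, the sampler acts coordinatewise. We may therefore assume $d=1$.

\begin{lemma}\label{lem:gauss}
We have $t_0\le\cM$. Moreover, for $0<\lambda\le1/2$,
\[
\sum_{i\ge0:\ \lambda<1-t_i\le2\lambda}h_i^2(1-t_i)^{-3/2}\le C\cM.
\]
\end{lemma}

\begin{proof}
For a Gaussian target, $m^0$ is constant in \eqref{lin} and $\hX_N$ is Gaussian. For $\mu=N(1,1)$ its mean is $1-t_0$. For $\mu=N(0,\lambda)$ it is centered with variance $\lambda^2\sum_{i\ge-1}h_i\chi_i/a_{i+1}^2$, whereas $\lambda=\lambda^2\sum_{i\ge-1}h_i/(a_ia_{i+1})$. The difference $\chi_i-a_{i+1}/a_i$ equals $(1-\lambda)h_i/a_i$ for the Euler--Maruyama scheme and $-\lambda h_i/\{a_i(1-t_i)\}$ for the bridge scheme. Its sign does not depend on $i$, so
\begin{equation}\label{var}
|\operatorname{Var}(\hX_N)-\lambda|\ge\lambda^2\sum_{i\ge0}\frac{h_i^2}{a_i^3}\min\Big\{\frac12,\frac\lambda{1-t_i}\Big\}.
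\end{equation}
On the stated range, $a_i\le3\lambda$. Let $\eta=\lambda^{-2}\sum h_i^2$, summed over this range; note that $\eta\le4$. The variances differ by at least $c\lambda\eta$, so the standard deviations differ by at least $c\sqrt\lambda\,\eta$. Testing with $f(x)=|x|$ completes the proof.
\end{proof}

For a random variable $\xi$, let $\kappa_2,\kappa_3$ be its second and third conditional cumulants given $\xi+Z$, and set
\[
\Psi_\gamma(\xi)=\E[(\gamma-\kappa_2)\kappa_3]\qquad(0\le\gamma\le1).
\]
The integrand is a polynomial in $\E[Z^k\mid\xi+Z]$, $k\le3$. In particular, $|\Psi_\gamma|\le C$.

\begin{lemma}\label{lem:expand}
For every $\eta>0$ there are $L\ge2$ and $\tau>0$ with the following property. If $\mu$ has bounded support, $f(x)=x$ and $\sum_{l\ge i:\,u_l\ge u_i/L}\theta_l^2\le\tau$, then
\[
\Big|e_i-\frac12\theta_i^2\sqrt{u_i}\,\Psi_{\gamma_i}(\xi/\sqrt{u_i})\Big|\le\eta\,\theta_i^2\sqrt{u_i}.
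\]
\end{lemma}

\begin{proof}
We use the normalization and notation of Appendix \ref{pf:step}. Limits are taken as $L\to\infty$ and $\tau\to0$, uniformly in everything else. Let $k$ be the first index with $u_k<1/L$. For $\tau\le1/4$ we have $i+1<k<N$.

Put $M_l=\E[\xi\mid\zeta_l]$. The martingale $\E[\xi\mid X_t]$ has differential $\operatorname{Var}(\xi\mid X_t)(1-t)^{-1}dW_t$; see \cite[Section 2]{Ko26}. Since $\E[\Sigma_u(\xi+\sqrt uZ)^2]\le3u^2$ by Jensen's inequality,
\begin{equation}\label{incr}
\E|M_{l+1}-M_l|^2=\int_{u_{l+1}}^{u_l}\E[\Sigma_u(\xi+\sqrt uZ)^2]\frac{du}{u^2}\le3\theta_lu_l.
\end{equation}
Start \eqref{z} from $z_{i+1}=\zeta_{i+1}$. For the bridge scheme, Girsanov's theorem bounds the relative entropy of $(\zeta_l)_{i<l\le k}$ with respect to $(z_l)_{i<l\le k}$ by
\[
\frac12\sum_{i<l<k}\int_{t_l}^{t_{l+1}}\frac{\E|\E[\xi\mid X_t]-M_l|^2}{(1-t)^2}dt
\le\frac12\sum_{i<l<k}\Big(\frac1{u_{l+1}}-\frac1{u_l}\Big)3\theta_lu_l\le3\tau,
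\]
where now $t_l=1/(1+u_l)$. Passing to the other scheme multiplies $w_l$ by $1+O(\theta_l)$, at a cost $C\tau$ in relative entropy. So in both cases the laws of $(\zeta_{i+1},z_k)$ and $(\zeta_{i+1},\zeta_k)$ are within $C\sqrt\tau$ in total variation. Now
\[
g(\zeta_{i+1})-M_{i+1}=\E[g_k(z_k)-g_k(\zeta_k)\mid\zeta_{i+1}]+\E[g_k(\zeta_k)-\xi\mid\zeta_{i+1}].
\]
By Proposition \ref{prop:stab}(b), both $g_k(z_k)-\zeta_{i+1}$ and $g_k(\zeta_k)-\zeta_{i+1}$ are bounded in $L^2$, and $\|g_k(\zeta_k)-\xi\|_2\le CL^{-1/2}$. With \eqref{incr}, this gives
\[
\|g(\zeta_{i+1})-m(\zeta)\|_1\le C(\tau^{1/4}+L^{-1/2}).
\]

Given $(\xi,\zeta,G')$, both $U_r$ and $\zeta_{i+1}$ are Gaussian with variance $\theta(1-\theta)$, and their means differ by $O(\theta)$ in $L^2$. So the laws of $(\zeta,U_r)$ and $(\zeta,\zeta_{i+1})$ are within $C\sqrt\theta$ in total variation. Hence $g(U_r)-m(\zeta)\to0$ in probability. Being bounded in $L^2$, it also tends to 0 in $L^{4/3}$. On the other hand, \eqref{H} shows that $\|K_r-\delta(\delta(Y^2))\|_4\le C\theta$. Thus the right side of \eqref{rep}, divided by $\theta^2$, equals
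\[
\frac12\E[(m(\zeta)-\xi)\delta(\delta(Y^2))]+o(1)=\frac12\E[Y^2m''(\zeta)]+o(1).
\]
It remains to note that $m''(\zeta)=\kappa_3$, and that $\E[Y^2\mid\zeta]$ equals $\gamma_i$ and $\kappa_2$ for the two choices of $Y$.
\end{proof}

\begin{lemma}\label{lem:cantor}
Let $\omega_1,\omega_2,\dots$ be independent Bernoulli variables with mean $1/3$, and let $\xi_K=\sum_{j\ge1}K^{-j}\omega_j$. There are $K\ge16$ and $c>0$ such that, for $\gamma\in\{0,1\}$ and $0<\sigma\le K^{-2}$,
\[
(2\gamma-1)\int_{1/K}^1\Psi_\gamma(r\xi_K/\sigma)\frac{dr}r\ge c.
\]
\end{lemma}

\begin{proof}
We begin with one digit $\omega$. Let $\pi_s=P(\omega=1\mid s\omega+B_s)$, where $B$ is an independent Brownian motion. Put $k_2=\pi_s(1-\pi_s)$, $k_3=k_2(1-2\pi_s)$ and $\phi(s)=\E[k_3]$. Writing out the density of the log-odds gives
\[
\phi(s)=\frac{\sqrt2}6e^{-s/8}\E\Big[\frac{\tanh y}{\cosh y}\Big],\qquad y\sim N\Big(\frac{\log2}2,\frac s4\Big).
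\]
This is positive, because the integrand is odd and positive for $y>0$, and $y$ has positive mean. The martingale $\pi_s$ has quadratic variation $k_2^2ds$, so It\^o's formula gives $\phi'(s)=-3\E[k_2k_3]$. Hence $\Psi_\gamma(\sqrt s\,\omega)=\gamma s^{3/2}\phi(s)+s^{5/2}\phi'(s)/3$. Integrating by parts,
\begin{equation}\label{digit}
\int_0^\infty\Psi_\gamma(\rho\omega)\frac{d\rho}\rho=\frac{2\gamma-1}4\int_0^\infty\sqrt s\,\phi(s)ds.
\end{equation}

For each $r\in[1/K,1]$, there is a unique $j\ge1$ with $\rho:=rK^{-j}/\sigma\in[K^{-1/2},K^{1/2})$. The map $r\mapsto\rho$ carries $dr/r$ to $d\rho/\rho$ on this interval. By \eqref{digit}, it suffices to prove
\begin{equation}\label{pert}
|\Psi_\gamma(r\xi_K/\sigma)-\Psi_\gamma(\rho\omega_j)|\le CK^{-1/8}
\end{equation}
and then take $K$ large.

Write $r\xi_K/\sigma=\xi'+\rho\omega_j+\xi''$, where $\xi'$ contains the digits before $j$ and $\xi''$ those after. The possible values of $\xi'$ are at least $K\rho/2$ apart, and $|\xi''|\le2\rho/K$. Let $\zeta=r\xi_K/\sigma+Z$, and let $\tilde\xi$ be the possible value of $\xi'$ nearest to $\zeta$. Then $P(\tilde\xi\ne\xi')\le P(|Z|\ge\sqrt K/8)$. By maximal coupling, there is a standard normal $Z'$, independent of $(\xi',\omega_j)$, with $P(Z'\ne Z+\xi'')\le CK^{-1/2}$. Consequently, the pairs
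\[
T=(\tilde\xi,\zeta-\tilde\xi),\qquad T'=(\xi',\rho\omega_j+Z')
\]
differ with probability at most $CK^{-1/2}$. For any $F\in L^2$,
\[
\|\E[F\mid T]-\E[F\mid T']\|_1\le4\|F\|_2\sqrt{P(T\ne T')};
\]
this follows by testing both conditional expectations against the sign of the difference of the two regression functions. Therefore $\E[Z^k\mid\zeta]$ and $\E[Z'^k\mid\rho\omega_j+Z']$ are within $CK^{-1/4}$ in $L^1$ for $k\le3$. Both are bounded in every $L^q$, so the Schwarz inequality gives \eqref{pert}.
\end{proof}

\begin{proof}[Proof of the lower bound]
Suppose that $\eps:=\cM/\cE\to0$ along a sequence of schedules. For every $j\ge0$,
\begin{equation}\label{tail}
\sum_{i\ge j}h_i^2(1-t_i)^{-3/2}\le\sum_{i\ge j}h_i(1-t_i)^{-1/2}\le2\sqrt{1-t_j}.
\end{equation}
So $\cE\le3$ and $\cM\to0$. By Lemma \ref{lem:gauss}, $\bar h\to0$, and hence \eqref{ei} applies. Let
\[
\mathcal I=\{i:\eps\cE^2\le1-t_i\le\eps\}.
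\]
By Lemma \ref{lem:gauss} and \eqref{tail}, the term $t_0$ and the indices outside $\mathcal I$ contribute at most $C\cM\log(1/\eps)+2\sqrt\eps\,\cE=o(\cE)$ to $\cE$. For fixed $L$ and $i\in\mathcal I$, Lemma \ref{lem:gauss} and \eqref{conv} also give
\[
\sum_{l\ge i:\,u_l\ge u_i/L}\theta_l^2\le\frac{C_L\cM}{\sqrt{1-t_i}}\le C_L\sqrt\eps\to0.
\]

Let $\gamma=1$ for the Euler--Maruyama scheme and $\gamma=0$ for the bridge scheme, so that $|\gamma_i-\gamma|\le\eps$ on $\mathcal I$. Take as target the law of $r\xi_K$, which belongs to $\cP_1$. By \eqref{tele}, \eqref{ei} and Lemma \ref{lem:expand}, uniformly in $r\in[1/K,1]$,
\[
\E[\hX_N]-\E[r\xi_K]=\frac12\sum_{i\in\mathcal I}\theta_i^2\sqrt{u_i}\,\Psi_\gamma(r\xi_K/\sqrt{u_i})+o(\cE).
\]
The left side is at most $\cM$ in absolute value. Integrating against $dr/r$ and using Lemma \ref{lem:cantor} and \eqref{conv}, we obtain $\cM\log K\ge(c/2-o(1))\cE$. This is a contradiction.
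\end{proof}

\subsection{Proof of Theorem \ref{thm:univ}}\label{pf:univ}

Without a first moment, the drift may be unbounded near $t=0$, and we must control its Riemann sums on an arbitrary grid. The next lemma does so. It is a discrete relative of Burkholder's weak type inequality \cite{Bu66}. Its use of semi-convexity is in the spirit of the anti-concentration bounds of \cite{ElLe18}.

\begin{lemma}\label{lem:square}
Let $\nu$ be a finite measure on $\R^d$, let $B$ be a Brownian motion, and put
\[
\Gamma_s=\int|x|e^{x\cdot B_s-s|x|^2/2}\nu(dx).
\]
Let $0<s_0<\dots<s_n$ satisfy $s_{i+1}\le As_i$, and put $\ell_i=s_{i+1}-s_i$. Then
\[
\E\Big[1\wedge\sum_i\ell_i\Gamma_{s_i}^2\Big]\le C_{d,A}\,\nu(\R^d).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $d$ and $A$. We may assume that $\nu(\R^d)$ is small, that $\nu\neq0$ and that $\nu(\{0\})=0$.

\emph{Step 1: reduction to an annulus.}
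Let $\nu_j$ be the restriction of $\nu$ to $\{2^j\le|x|<2^{j+1}\}$, $j\in\mathbb Z$, and let $\Gamma^{(j)}$ be the corresponding part of $\Gamma$. Define $R_j$ by
\[
e^{-R_j^2}=\sum_k2^{-|j-k|}\nu_k(\R^d).
\]
Then all $R_j$ are large, $|R_{j+1}^2-R_j^2|\le\log2$, and $\sum_je^{-R_j^2}=3\nu(\R^d)$. The numbers $\rho_j(s)=2^j\sqrt s/R_j$ therefore satisfy $\rho_{j+1}\ge\frac32\rho_j$. The Schwarz inequality gives
\[
\Gamma_s^2\le C\sum_j\{\rho_j(s)+\rho_j(s)^{-1}\}(\Gamma_s^{(j)})^2.
\]
By Brownian scaling, it now suffices to prove the following. Let $\nu$ be supported in $\{1\le|x|\le2\}$ with mass at most $\eps=e^{-R^2}$, where $R$ is large. Put $F(s,y)=\int e^{x\cdot y-s|x|^2/2}\nu(dx)$ and $F_s=F(s,B_s)$. Then
\begin{equation}\label{annulus}
\E\Big[1\wedge\sum_i\ell_i\Big(\frac{\sqrt{s_i}}R+\frac R{\sqrt{s_i}}\Big)F_{s_i}^2\Big]\le C\eps.
\end{equation}

\emph{Step 2: small and large times.}
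We have $\E[F_s^2]\le\eps^2e^{4s}$ and $\ell_i/\sqrt{s_i}\le C(\sqrt{s_{i+1}}-\sqrt{s_i})$. So the terms with $\sqrt{s_i}<R/3$ have total expectation at most $CR^2\eps^2e^{4R^2/9}\le C\eps$.

Choose a large constant $K_1$, and then a large constant $K_2$. Let $\Omega_0$ be the event on which
\[
\sup_sF_s\le1,\qquad |B_s|\le s/8\ \text{ for }\sqrt s\ge K_1R,\qquad |B_s|\le K_2R\sqrt s\ \text{ for }R/3\le\sqrt s\le K_1R.
\]
Doob's inequality for the martingale $F_s$, time inversion and Gaussian tail bounds give $P(\Omega_0^c)\le C\eps$. On $\Omega_0$ we have $F_s\le\eps e^{-3s/8}$ for $\sqrt s\ge K_1R$, so these terms sum to at most $C\eps$. For the remaining terms, the factor in parentheses in \eqref{annulus} is bounded.

\emph{Step 3: intermediate times.}
Let $p(r,a)=P(F(r^2,rZ)>a,\ |Z|\le K_2R)$. We first show that
\begin{equation}\label{occ}
\int_{R/4}^{2K_1R}p(r,a)dr\le\frac{C\eps}{aR}\qquad(a>0).
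\end{equation}
This is trivial for $a<\eps/R^2$, so let $a\ge\eps/R^2$. On the event defining $p(r,a)$, convexity of $\log F$ in $y$ gives
\[
K_2Rr\,|\nabla\log F(r^2,rZ)|\ge\log\frac{a}{F(r^2,0)}\ge\frac{r^2}2-2\log R\ge\frac{r^2}4,
\]
so that $|\nabla\log F|\ge c$. Apply It\^o's formula to $\varphi(F_s)$, where $\varphi(x)=x/a$ for $x\le a$ and $\varphi(x)=1+\log(x/a)$ for $x>a$. This gives
\[
\E\int_0^\infty1_{\{F_s>a\}}|\nabla\log F(s,B_s)|^2ds\le2\varphi(F_0)\le2\eps/a.
\]
The substitution $s=r^2$ yields \eqref{occ}.

Next we pass from an average in $r$ to individual values of $r$. The function $r\mapsto\log F(r^2,rZ)+2r^2$ is convex. Hence $F(r'^2,r'Z)\ge e^{-2}F(r^2,rZ)$ holds either for all $r'\in[r-1,r]$ or for all $r'\in[r,r+1]$. For an integer $k$, let $p_k(a)$ be the supremum of $p(r,a)$ over $r\in[k,k+1)\cap[R/3,K_1R]$. Then $p_k(a)\le\int_{k-1}^{k+2}p(r,e^{-2}a)dr$. By \eqref{occ},
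\[
\sum_kp_k(a)\le C\eps/(aR).
\]

Among the remaining indices with $\sqrt{s_i}\in[k,k+1)$, the last has $\ell_i\le CR^2$, and the others have $\sum\ell_i\le CR$. The contribution of all remaining indices to \eqref{annulus} on $\Omega_0$ is therefore at most
\[
C\sum_k\Big\{R^2\int_0^{1/R}a\,p_k(a)da+R\int_0^1a\,p_k(a)da\Big\}\le C\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of sufficiency in (a) and (b)]
Write $v_t=b(t,X_t)=(M_t-X_t)/(1-t)$, where $M_t$ is the mean of the conditional law of $\xi$ given $X_t$. We first show that, for every $\eta>0$,
\begin{equation}\label{small}
\lim_{\tau\downarrow0}\limsup P\Big(\sum_{i\ge0:\,t_i\le\tau}h_i|v_{t_i}|^2>\eta\Big)=0.
\end{equation}
Since $X$ is continuous, we may replace $v$ by $M$ here. If $\E|\xi|<\infty$, then $\sup_t|M_t|<\infty$ a.s.\ by Doob's inequality, and \eqref{small} follows from $\bar h\to0$.

For general $\mu$, assume $\limsup\bar\beta<1$. Put $s=t/(1-t)$ and $Y_s=X_t/(1-t)$. Then $Y_s-s\xi$ is a Brownian motion independent of $\xi$, and
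\[
M_t=\nabla\log F(s,Y_s),\qquad F(s,y)=\int e^{x\cdot y-s|x|^2/2}\mu(dx).
\]
On $[0,1]$, the law of $Y$ is a mixture of Cameron--Martin shifts, so it is absolutely continuous with respect to Wiener measure. Hence we may replace $Y$ by a Brownian motion $B$ when proving \eqref{small}. Now $F(s,B_s)$ is a positive continuous martingale, so $F_*=\inf_{s\le1}F(s,B_s)>0$ a.s. Let $\nu$ be the restriction of $\mu$ to $\{|x|>R\}$. With $\Gamma$ as in Lemma \ref{lem:square},
\[
|\nabla\log F(s,B_s)|\le R+\Gamma_s/F_*\qquad(s\le1).
\]
When $t_{i+1}\le1/2$, we have $h_i\le s_{i+1}-s_i$ and $s_{i+1}/s_i\le2/(1-\bar\beta)$. So Lemma \ref{lem:square} gives \eqref{small}, upon choosing first $R$ large and then $\tau$ small.

Fix $T\in(0,1)$, and let $k$ be the first index with $t_k\ge T$. Let $\bar v_t=v_{t_i}$ on $[t_i,t_{i+1})$ for $i\ge0$, and $\bar v_t=0$ on $[0,t_0)$. The process $v$ is continuous on $(0,1)$. Also $\int_0^{1/2}|v_t|^2dt<\infty$ a.s., because the law of $X$ on $[0,1/2]$ is absolutely continuous with respect to Wiener measure \cite[Theorem 7.5]{LiSh01}. Together with \eqref{small}, these facts give
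\[
\int_0^{t_k}|v_t-\bar v_t|^2dt\to0\quad\text{in probability}.
\]
Apply Girsanov's theorem to change the drift from $v$ to $\bar v$ until this running integral reaches a level $\eta$. This changes the measure by at most $\sqrt\eta$ in total variation. Under the new measure, $X$ follows the Euler--Maruyama scheme until the level is reached. As $\eta$ is arbitrary, the total variation distance between $P^{\hX_k}$ and $P^{X_{t_k}}$ tends to 0 for this scheme. The same holds for the bridge scheme, because the relative entropy between the two chains up to index $k$ is at most $Cd\sum_{-1\le i<k}h_i^2/(1-t_k)^2\to0$.

For bounded 1-Lipschitz $f$, Proposition \ref{prop:stab}(b) now gives
\[
\limsup|\E[f(\hX_N)]-\E[f(\xi)]|=\limsup|\E[g_k(\zeta_k)]-\E[f(\xi)]|\lesssim\sqrt{(1-T)/T}.
\]
Letting $T\uparrow1$ completes the proof.
\end{proof}

\begin{proof}[Proof of (c) and of necessity]
By the proof of Lemma \ref{lem:gauss}, convergence for $N(1,1)^{\otimes d}$ forces $t_0\to0$. By \eqref{var}, convergence for $N(0,1/2)^{\otimes d}$ forces $\sum_ih_i^2\to0$. So $\bar h\to0$ is necessary in (a) and (b), and it remains to prove (c).

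Along a subsequence, choose indices $i$ with $t_i/t_{i+1}\to0$. Then $R:=\sqrt{u_i}\to\infty$ and $u_{i+1}/R^2\to0$. Fix a compactly supported distribution $\mu_0$ with a density, and fix $\eps\in(0,1)$. Run the sampler for the target
\[
\mu^R=(1-\eps)\mu_0+\eps\operatorname{Unif}([0,R]^d).
\]
We claim that $|\hX_N|\to\infty$ in probability.

By \eqref{crude}, $z_i/R$ is tight. Let $\tilde m$ be the function $m_1$ of the measure $(1-\eps)\delta_0+\eps\operatorname{Unif}([0,1]^d)$. It is continuous with values in $(0,1)^d$, and $m_{u_i}(Rz)/R\to\tilde m(z)$ locally uniformly. Since $\theta_i\to1$ and $w_i\le1/t_{i+1}=o(R^2)$, \eqref{z} gives
\[
z_{i+1}/R-\tilde m(z_i/R)\to0\quad\text{in probability}.
\]
Thus $z_{i+1}/R$ eventually lies in a fixed compact subset of $(0,1)^d$ with probability as close to 1 as we wish. If $i+1=N$, the claim follows. Otherwise, for $z$ in such a subset and all small $r>0$, restrict the integral defining $\Phi$ to the ball of radius $rR$ around $Rz$. This gives
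\[
R^{-2}\Phi_{u_{i+1}}(Rz)\le\frac{r^2}2+\frac{u_{i+1}}{R^2}\log\frac1{\eps\operatorname{vol}\{|x|\le r\}}.
\]
So the left side tends to 0 uniformly on the subset. By Proposition \ref{prop:stab}(a), $(z_N-z_{i+1})/R\to0$ in probability, and the claim follows.

Let $\mathcal U_n$ be the set of densities for which $P(|\hX_N|>n)>1-1/n$ holds for some schedule beyond the $n$-th one in the sequence. The claim shows that $\mathcal U_n$ is dense. It is also open. Indeed, for fixed $u$, $m_u(z)$ is jointly continuous in $z$ and $\mu$, with the total variation metric on $\mu$. Hence, for a fixed schedule and fixed noise, $\hX_N$ is continuous in $\mu$. So $\bigcap_n\mathcal U_n$ is residual, and it is nonempty by Baire's theorem.
\end{proof}

\end{document}
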